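# Learning rate and convergence time of reward–inaction automata for the stochastic minimum weight connected dominating set problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimum connected dominating set; Stochastic graph; Learning automata; Learning rate

## Abstract

Akbari Torkestani and Meybodi search for the minimum weight connected dominating set (MCDS) of a stochastic graph with one two-action reward–inaction automaton per vertex. Their main theorem asserts convergence with probability $1-\varepsilon$ for a small enough learning rate $a$, and gives no time bound. We keep their automata and replace the common reinforcement signal by one that uses sample means and an exact deterministic MCDS solver. If the weights have finite means and the MCDS is unique, the automata then converge to it with probability one for every $a\in(0,1)$. For $n$ vertices with weights in $[0,1]$, the number of stages at constant confidence is at most a sampling term, polynomial in $n$ and the inverse optimality gap, plus a term of order

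$$\frac{\sqrt n}{a}\,\exp\!\left(\Theta\!\left(n\min\left\{a^2,\ \frac{\ln(1/(1-a))}{\ln n}\right\}\right)\right).$$

For large $n$, every reinforcement rule needs this second term, even a rule that knows the MCDS. For fixed $a$ we also find the constant in the exponent: the term is $(1-a)^{-(1/2+o(1))n/\ln n}$. A two-vertex example shows that the original signal has to be changed.

## 1. Introduction

A connected dominating set (CDS) of a graph is a set of vertices that induces a connected subgraph and contains a neighbor of every vertex outside it. Such sets serve as routing backbones in wireless networks. When the cost of a vertex is random and its distribution is unknown, the CDS of least expected weight, the MCDS, must be learned from samples. The problem is NP-hard even for known weights; see Hajiaghayi and Mittal [7] for recent exact algorithms.

Akbari Torkestani and Meybodi [1] place a linear reward–inaction ($L_{R-I}$) automaton at each vertex. In their Algorithm 1, all automata are rewarded when the CDS they select is lighter than a dynamic threshold. Their Theorem 1 asserts that, for every $\varepsilon>0$, all sufficiently small learning rates give convergence to the MCDS with probability at least $1-\varepsilon$. Their Theorem 3 relates the learning rate to $\varepsilon$. The argument adapts the absorption bounds for a single automaton [8,12]. Mollakhalili Meybodi and Meybodi [11] state a guarantee of the same form for other subgraph problems.

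Thathachar and Sastry [16] introduced the use of sample estimates to direct an automaton. Martin and Tilak [9] repaired the convergence analysis of the related pursuit scheme by using decreasing learning rates. Gutjahr [6] proved convergence with probability one for an ant colony algorithm for stochastic combinatorial problems, with parameters that change over time. Mei et al. [10] proved it at every constant learning rate for a single softmax learner with bounded rewards. The purely statistical task of identifying an optimal subset is treated in [2,3].

The effect of the learning rate on many simultaneous learners has mainly been studied in evolutionary computation. Shapiro [14] derived the scale $n^{-1/2}$ for population-based incremental learning on the OneMax function. Droste [5], Neumann et al. [13], and Sudholt and Witt [15] proved running time bounds of order $\sqrt n/a$ for particular algorithms at small rates, and [13] also shows failure at large rates. Doerr and Zheng [4] determined how quickly an unguided probability drifts to the boundary. These results concern specified selection rules. We know of no earlier determination of the best convergence time over all reinforcement rules.

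This paper strengthens the guarantee of [1] for the same automata. Throughout, the MCDS is unique and

$$\lambda=\ln\frac1{1-a},\qquad \Lambda=n\min\Big\{a^2,\frac{\lambda}{\ln n}\Big\}. \tag{1}$$

* For weights with finite means, our algorithm converges with probability one at every learning rate (Theorem 1(a)).
* For weights in $[0,1]$ and constant confidence, it needs $O((\sqrt n/a)e^{8\Lambda})$ stages beyond a sampling period that does not depend on $a$ (Theorem 1(b)).
* For large $n$, every reinforcement rule needs $\Omega((\sqrt n/a)e^{c\Lambda})$ stages, with an absolute constant $c>0$ (Theorem 2(a)).
* For fixed $a$ and $n\to\infty$, both exponents can be replaced by $(1/2+o(1))\lambda n/\ln n$ (Theorems 1(c) and 2(b)).

The first item uses the familiar combination of continued sampling and the strong law. The main contribution is the pair of matching time bounds.

These bounds count stages, that is, joint choices of actions. They do not count the running time of the exact solver. Our environment also reads the action probabilities, and it may reward a set that is not a CDS. The time bound needs this last freedom: on a path with $n\ge3$ vertices, the initial random set is a CDS with probability only $2^{2-n}$. Some change to the signal of [1] is unavoidable, because its Theorem 1 fails for the threshold defined there (Appendix A).

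Section 2 fixes the model and Section 3 describes the algorithm. Section 4 proves the two theorems. Section 5 draws consequences for the choice of learning rate, and Section 6 concludes.

## 2. Stochastic graphs and learning automata

### 2.1. Stochastic graphs

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices. Successive samples of a vertex $v$ are independent, identically distributed, nonnegative random variables with unknown finite mean $\mu_v$. Samples of different vertices are independent. For a vector $w$ and a set $\omega\subseteq V$, write $w(\omega)=\sum_{v\in\omega}w_v$.

We assume that a unique CDS $\omega^*$ minimizes $\mu(\omega)$. The *optimality gap* $\Delta>0$ is the minimum of $\mu(\omega)-\mu(\omega^*)$ over all other CDSs. Clearly,

$$\max_v|w_v-\mu_v|<\Delta/n\quad\Longrightarrow\quad \omega^*\text{ is the unique CDS minimizing }w. \tag{2}$$

Deleting a leaf of a spanning tree from $V$ leaves a CDS, so $\omega^*\ne V$. Adding a vertex to $\omega^*$ gives another CDS. Hence $\Delta\le1$ when the weights lie in $[0,1]$.

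### 2.2. Learning automata

The automaton at $v$ holds a probability $p_v$, initially $1/2$. At each *stage*, every vertex independently declares itself a dominator with probability $p_v$. The set $X$ of dominators is the *draw*, and one sample is taken from each of its vertices. The environment then rewards all automata or none. A reward causes the $L_{R-I}$ update

$$p_v\leftarrow(1-a)p_v+a\,\mathbf 1\{v\in X\}\qquad(v\in V).$$

Without a reward, nothing changes. A *reinforcement rule* is any way, possibly randomized, of deciding on the reward from the history up to and including the current stage. Discarding a draw that is not a CDS counts as one unrewarded stage.

Fix a *target* $\omega\subseteq V$. Put $x_v=p_v$ for $v\in\omega$ and $x_v=1-p_v$ otherwise. Let $Y_v$ indicate that the draw agrees with $\omega$ at $v$. Given the past, the $Y_v$ are independent Bernoulli variables with means $x_v$, and the target is drawn with probability $q=\prod_vx_v$. We write $q^*(k)$ for the probability of drawing $\omega^*$ at stage $k$.

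A prime denotes the value that a quantity would take if the current draw were rewarded. Conditionally on the past,

$$x_v'=(1-a)x_v+aY_v,\qquad \mathbb E x_v'=x_v,\qquad \mathbb E[x_v'(1-x_v')]=(1-a^2)x_v(1-x_v). \tag{3}$$

The letters $c,C,n_0,n_1$ denote positive absolute constants. The values of $c$ and $C$ may change between statements.

## 3. The proposed CDS formation algorithm

The algorithm has parameters $a\in(0,1)$ and $\varepsilon\in(0,1/4]$. It runs in rounds $j=1,2,\dots$, each consisting of three steps.

**Step 1. Sampling.** Run unrewarded stages until every vertex has at least $2^j$ samples in total. Let $\hat\mu_v$ be the average of the first $2^j$ samples of $v$, and put

$$r_j=\sqrt{2^{-j-1}\ln(16nj^2/\varepsilon)}.$$

**Step 2. Testing a candidate.** Compute a CDS $\omega$ minimizing $\hat\mu$. Put $\tilde\mu_v=\hat\mu_v+r_j$ for $v\in\omega$, and $\tilde\mu_v=\max\{\hat\mu_v-r_j,0\}$ otherwise. Accept $\omega$ if it also minimizes $\tilde\mu$ among all CDSs. This is essentially the stopping test of Chen et al. [3]. It takes two solver calls and no stages.

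**Step 3. Updating the action probabilities.**

* If $\omega$ is rejected, end the round.
* If this is the first acceptance, take $\omega$ as the target and apply the guiding rule below until $q\ge1-\varepsilon$.
* At any later acceptance, run stages until the draw equals $\omega$, and reward only that draw.

The guiding rule is thus used once, starting from $x_v=1/2$ for all $v$. It is Rule B if $n\ge n_1$ and $1/\ln n\le\lambda\le\ln n$, with $n_1$ as in Lemma 3. Otherwise it is Rule A.

**Rule A.** Put $u_v=(1-x_v)/x_v$ and $U=\sum_vu_v$. Reward the draw if and only if $U'<U$.

**Rule B.** Put

$$L=\ln n,\qquad h=\lceil L^4\rceil,\qquad K=\Big(\frac12+\frac{4\ln L}{L}\Big)\frac{\lambda n}{L},$$

and let $i$ be the number of rewards given so far.

1. While $i<h$, reward the draw if and only if $F_{i+1}(x')\ge F_i(x)-1$, where
$$F_i(x)=\sum_v\big[x_v-n(1-a^2)^{h-i}x_v(1-x_v)\big].$$
2. When $i$ reaches $h$, set $D=\{v:x_v>1-1/n\}$.
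3. For each $i\ge h$, add $\lfloor K/(\lambda i+1)\rfloor$ new vertices to $D$, or all remaining vertices if there are fewer. Then reward the first draw with $Y_v=1$ for all $v\in D$.

Rule A keeps every automaton away from the wrong action. Rule B allows about half of them to approach the wrong action, and recovers them in batches of decreasing size. The batch sizes form a harmonic sum, which produces the factor $\ln n$ in (1).

## 4. Convergence results

We first prove that the algorithm converges and bound its number of stages. We then show that no rule has an essentially better dependence on the learning rate.

**Theorem 1.** *Let $G$ be a stochastic graph as in Section 2.1, with finite means and a unique MCDS. For every $a\in(0,1)$ and $\varepsilon\in(0,1/4]$, the algorithm has the following properties.*

*(a) $\mathrm{Prob}[\lim_{k\to\infty}q^*(k)=1]=1$.*

*(b) If the weights lie in $[0,1]$, then with probability at least $1-\varepsilon$ we have $q^*(k)\ge1-\varepsilon$ for all*

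$$k\ge \frac{Cn^2}{\Delta^2}\ln\frac{n}{\varepsilon\Delta}+H\ln\frac1\varepsilon,\qquad\text{where } H=C\,\frac{\sqrt n}{a}\,e^{8\Lambda}.$$

*(c) If also $n\ge n_1$ and $1/\ln n\le\lambda\le\ln n$, then (b) holds with*

$$H=\exp\Big[\Big(\frac12+\frac{5\ln\ln n}{\ln n}\Big)\frac{\lambda n}{\ln n}\Big]. \tag{4}$$

The proof rests on three lemmas. Lemma 1 bounds the progress of Rule A in one stage, and Lemma 2 turns this into a time bound. Lemma 3 treats Rule B. We then combine them with the analysis of the sampling step. Write $z_+=\max\{z,0\}$.

**Lemma 1.** *In every state $x\in(0,1)^n$ we have $q\ge e^{-U}$ and*

$$\mathbb E(U-U')_+\ge aUe^{-U}. \tag{5}$$

*If $U\ge1$, then also*

$$\mathbb E(U-U')_+\ge\frac{a\sqrt U}{32}\,e^{-2-8a^2U}. \tag{6}$$

**Proof.** We have $1/q=\prod_v(1+u_v)\le e^U$. By (3),

$$u_v'=\frac{(1-a)u_v}{1+au_v}\ \text{ if }Y_v=1,\qquad u_v'=\frac{u_v+a}{1-a}\ \text{ if }Y_v=0.$$

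Drawing the target therefore gives $U'\le(1-a)U$, which proves (5). If $a>1/2$ and $U\ge1$, then (5) implies (6). Assume from now on that $a\le1/2$ and $U\ge1$.

The two formulas for $u_v'$ combine into

$$u_v-u_v'=g_v\big[(Y_v-x_v)-a(1-x_v)\big],\qquad g_v=\frac{a(1+u_v)^2}{(1-a)(1+au_v)}. \tag{7}$$

We test $U-U'$ against a truncated likelihood ratio. Put

$$b=\max\{2a,U^{-1/2}\}\le1,\qquad \bar u=\max_vu_v,\qquad R=1+b\bar u,\qquad M=4Re^{b^2U},$$

$$\rho_v=1+b(Y_v/x_v-1),\qquad f=\min\Big\{\prod_v\rho_v,\ M\Big\}.$$

The $\rho_v$ are independent and lie in $[0,R]$, with $\mathbb E\rho_v=1$ and $\mathbb E\rho_v^2=1+b^2u_v$. In particular, $0\le f\le M$ and $\mathbb Ef\le1$.

Fix $v$ and let $\sigma=\prod_{w\ne v}\rho_w$. Changing $Y_v$ from $0$ to $1$ never decreases $f$. When $\sigma\le M/R$, it increases $f$ by exactly $\sigma b/x_v$. Moreover,

$$\mathbb E[\sigma;\ \sigma\le M/R]\ge1-\frac RM\,\mathbb E\sigma^2\ge\frac34 .$$

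The quantity $\mathbb E[f(Y_v-x_v)]$ is $x_v(1-x_v)$ times the expected increase, so it is at least $\frac34b(1-x_v)$. By (7) and $a\le b/2$,

$$\mathbb E[f(u_v-u_v')]\ge g_v(1-x_v)\Big(\frac{3b}4-a\Big)\ge\frac{ab}4\cdot\frac{u_v(1+u_v)}{1+au_v}.$$

Let $S=\sum_vu_v(1+u_v)/(1+au_v)$. Summing over $v$ gives

$$\mathbb E(U-U')_+\ge\frac{\mathbb E[f(U-U')]}{M}\ge\frac{ab}{16}\,e^{-b^2U}\,\frac SR. \tag{8}$$

We claim that $S/R\ge1/(4b^2)$. If $b\bar u\le1$, then $R\le2$ and $S\ge U\ge b^{-2}$. If $b\bar u>1$, then $S\ge\bar u^2/R$, so $S/R\ge(\bar u/R)^2\ge1/(4b^2)$.

The right side of (8) is thus at least $ae^{-b^2U}/(64b)$. Put $t=b\sqrt U$. Since $e^{t^2}\ge2t$, we have $1/b\ge2\sqrt Ue^{-t^2}$. Together with $t^2\le1+4a^2U$, this proves (6). □

**Lemma 2.** *Started from $x_v=1/2$, Rule A reaches $q\ge1-\varepsilon$ almost surely. With probability at least $1-\varepsilon/2$, it does so within $C(\sqrt n/a)e^{8a^2n}\ln(1/\varepsilon)$ stages.*

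**Proof.** Initially $U=n$, and each stage decreases $U$ by $(U-U')_+$. It therefore decreases $\sqrt U$ by at least $(U-U')_+/(2\sqrt U)$. While $U>1$, (6) shows that the expected decrease of $\sqrt U$ is at least

$$\gamma=\frac a{64}e^{-2-8a^2n}.$$

By optional stopping, the expected time to reach $U\le1$ from any state with $U\le n$ is at most $\sqrt n/\gamma$. Each block of $\lceil2\sqrt n/\gamma\rceil$ stages thus succeeds with conditional probability at least $1/2$. The probability that $\lceil\log_2(4/\varepsilon)\rceil$ blocks all fail is at most $\varepsilon/4$.

Once $U\le1$, (5) shows that each stage multiplies the expectation of $U$ by at most $1-a/e$. After $\lceil(e/a)\ln(4/\varepsilon^2)\rceil$ more stages, Markov's inequality gives $U\le\varepsilon$ except with probability $\varepsilon/4$. Then $q\ge e^{-U}\ge1-\varepsilon$. Both failure probabilities tend to zero as the time allowed grows, which gives the almost sure statement. □

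**Lemma 3.** *There is $n_1$ such that the following holds for $n\ge n_1$ and $1/\ln n\le\lambda\le\ln n$. Started from $x_v=1/2$, Rule B reaches $q\ge1-\varepsilon$ almost surely. With probability at least $1-\varepsilon/2$, it does so within $H\ln(1/\varepsilon)$ stages, where $H$ is given by (4).*

**Proof.** Every estimate below holds for large $n$, uniformly in $\lambda$ and $\varepsilon$. We use

$$\tfrac12\min\{\lambda,1\}\le a\le\min\{\lambda,1\}. \tag{9}$$

*The first $h$ rewards.* By (9), $a^2h\ge L^2/4\ge2L$, so initially $F_0\ge n/2-1$. The rule then guarantees $F_i\ge n/2-1-i\ge0$ after $i\le h$ rewards.

By (3), $\mathbb EF_{i+1}(x')=F_i(x)$. The variable $n-F_{i+1}(x')$ is nonnegative. By Markov's inequality, a draw goes unrewarded with probability at most $(n-F_i)/(n-F_i+1)\le n/(n+1)$.

Each summand $x_v(1-n(1-x_v))$ of $F_h$ is at most $1$, and it is positive only if $x_v>1-1/n$. The initial set $D$ therefore has at least $n/2-h-1$ vertices.

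*The probability of a later reward.* Suppose that $i\ge h$ rewards have been given. We divide $D$ into three groups.

* The initial members still have $x_v>1-1/n$. The product of their probabilities is at least $1/4$.
* Each vertex just added has $x_v\ge\frac12e^{-\lambda i}\ge e^{-\lambda i-1}$. The product over this batch is at least $e^{-K}$.
* A vertex added $s\ge1$ rewards ago has agreed with the target in the last $s$ rewarded draws, so $x_v\ge1-e^{-\lambda s}$. For each $s$ there are at most $K/(\lambda h)$ such vertices.

Since

$$\sum_{s\ge1}-\ln(1-e^{-\lambda s})\le\int_0^\infty-\ln(1-e^{-\lambda t})\,dt=\frac{\pi^2}{6\lambda}<\frac2\lambda$$

and $\lambda^2h\ge L^2$, the product over the third group is at least $e^{-2K/L^2}$. The stage is therefore rewarded with conditional probability at least

$$\beta=\tfrac14\exp[-K(1+2/L^2)].$$

As $K\ge n/(2L^2)$, we have $\beta\le1/(n+1)$. The same bound thus holds when $i<h$.

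*The number of rewards.* Let $J=\lceil n/L\rceil$. Since $\lambda h\ge1$,

$$\sum_{i=h}^{J-1}\Big\lfloor\frac K{\lambda i+1}\Big\rfloor\ge\frac K\lambda\ln\frac{\lambda J+1}{\lambda h+1}-J\ge\frac K\lambda\ln\frac J{2h}-J.$$

Using $\ln(J/(2h))\ge L-6\ln L$, the last expression is at least

$$\Big(\frac12+\frac{4\ln L}L\Big)\Big(1-\frac{6\ln L}L\Big)n-J\ \ge\ \frac n2+h+1 .$$

Hence $D=V$ after $J$ rewards. Another $\lceil\lambda^{-1}\ln(n/\varepsilon)\rceil$ rewards make every $1-x_v$ at most $\varepsilon/n$, and then $q\ge1-\varepsilon$. In all, at most $n\ln(1/\varepsilon)$ rewards are needed, and they occur almost surely.

By the Chernoff bound, $\lceil8n\beta^{-1}\ln(1/\varepsilon)\rceil$ stages supply these rewards except with probability $\varepsilon^n\le\varepsilon/2$. Because $\lambda n/L\ge n/L^2$, this number of stages is at most $H\ln(1/\varepsilon)$. □

**Proof of Theorem 1.** (a) After finitely many updates, every $p_v$ lies in $(0,1)$. Hence Step 1 and each wait for a prescribed draw end almost surely. So does the guiding rule, by Lemmas 2 and 3. Every round is therefore completed.

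By the strong law and $r_j\to0$, both $\hat\mu$ and $\tilde\mu$ converge almost surely to $\mu$. By (2), in all sufficiently late rounds the candidate is $\omega^*$ and is accepted. Each such round after the first acceptance gives exactly one reward, to the draw $\omega^*$. This multiplies every $1-x_v$, taken with respect to $\omega^*$, by $1-a$. Thus $q^*(k)\to1$.

(b), (c) Let $\mathcal E$ be the event that $|\hat\mu_v-\mu_v|\le r_j$ for every vertex and every round. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $\sum_j\varepsilon/(8j^2)<\varepsilon/4$.

On $\mathcal E$, an accepted candidate $\omega$ and any CDS $\psi$ satisfy

$$\mu(\psi)-\mu(\omega)=\mu(\psi\setminus\omega)-\mu(\omega\setminus\psi)\ge\tilde\mu(\psi)-\tilde\mu(\omega)\ge0.$$

So every accepted candidate is $\omega^*$.

Let $j_0$ be the first $j$ with $2nr_j<\Delta$. Then $2^{j_0}\le Cn^2\Delta^{-2}\ln(n/(\varepsilon\Delta))$. On $\mathcal E$ we have $|\tilde\mu_v-\mu_v|\le2r_j$, so (2) gives an acceptance by round $j_0$.

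Until the first acceptance, each vertex is sampled with probability $1/2$ per stage. By Hoeffding's inequality, $\lceil4\cdot2^{j_0}+8\ln(4n/\varepsilon)\rceil$ such stages give every vertex $2^{j_0}$ samples, except with probability $\varepsilon/4$. The guiding rule then meets the time bound of Lemma 2 or 3, except with probability $\varepsilon/2$. On $\mathcal E$, all later rewards go to $\omega^*$, so $q^*$ never decreases again. This proves (c).

For (b), it remains to express the two time bounds through $\Lambda$. If $\lambda<1/\ln n$ or $\lambda>\ln n$, then $\Lambda=a^2n$ and Lemma 2 gives the claim. If $n<n_1$, the factor $e^{8a^2n}$ is bounded by a constant. In the remaining case, (9) gives $a^2\ge\lambda/(4\ln n)$. Hence $\Lambda\ge\lambda n/(4\ln n)$, and (4) is at most $e^{8\Lambda}$ when $n_1$ is large enough. □

We now turn to the lower bound. For a target $\omega$, let $\tau$ be the first stage at which $q\ge1/2$.

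**Theorem 2.** *Consider the automata of Section 2.2 with any target and any reinforcement rule. The rule may know the target.*

*(a) If $n\ge n_0$, then for every $a\in(0,1)$,*

$$\mathrm{Prob}\Big[\tau\le c\,\frac{\sqrt n}a\,e^{c\Lambda}\Big]\le\frac14 .$$

*(b) Suppose that $n\to\infty$, $\lambda\ln n\to\infty$ and $\lambda/\ln n\to0$, as holds for fixed $a$. Then for every fixed $\eta>0$, uniformly over rules,*

$$\mathrm{Prob}\Big[\tau\le\exp\Big(\Big(\frac12-\eta\Big)\frac{\lambda n}{\ln n}\Big)\Big]\to0 .$$

Lemma 4 shows that an unguided automaton comes very close to the wrong action with probability nearly $1/2$. Lemma 5 shows that a rule with too few stages can neither prevent this nor undo it. The time scale $a^{-2}$ and the square-root potential in Lemma 4 come from the analysis of genetic drift; see [4].

**Lemma 4.** *Let $0<\delta\le1/20$ and $m=\lceil16/(\delta^4a^2)\rceil$. Start one automaton at $x=1/2$ and reward every draw. After $m$ draws, $x\le\delta^2a$ with probability at least $1/2-3\delta$.*

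**Proof.** The two possible values of $x'$ differ by $a$ and are at most $x+a$. Hence $\mathrm{Var}\sqrt{x'}\ge a^2x(1-x)/(4(x+a))$. Since $\mathbb Ex'=x$,

$$\sqrt x-\mathbb E\sqrt{x'}=\frac{\mathrm{Var}\sqrt{x'}}{\sqrt x+\mathbb E\sqrt{x'}}\ge\frac{a^2(1-x)\sqrt x}{8(x+a)}.$$

For $\delta^3a<x<1-\delta$ we have $(x+a)/\sqrt x\le2\delta^{-3/2}$, so this drift is at least $a^2\delta^3/16$. The expected exit time from that interval is thus at most $16/(a^2\delta^3)$. The exit time exceeds $m$ with probability at most $\delta$.

The process $x$ is a nonnegative martingale. By the maximal inequality, it exits at the upper end with probability at most $1/(2(1-\delta))\le1/2+\delta$. After an exit at the lower end, it later exceeds $\delta^2a$ with probability at most $\delta$. Adding the three bounds proves the lemma. □

**Lemma 5.** *Let $0<\delta\le1/20$, $\kappa=\delta^6/17$ and*

$$B=\min\Big\{\delta n,\ \Big(\frac12-9\delta\Big)\frac{\lambda n}{\ln n}\Big\}.$$

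*If $\kappa a^2n\ge2$ and $T\le a^{-2}e^{\kappa a^2n}$, then every rule satisfies*

$$\mathrm{Prob}[\tau\le T]\le3e^{-\delta^2n/2}+Te^{-B}.$$

**Proof.** We may take $T$ to be an integer. Let $m$ be as in Lemma 4. Then $a^{-2}\le m\le\delta^2/(\kappa a^2)$, so $m\le\delta^2n/2$ and $T\le me^{\delta^2n/m}$.

*The first $m$ rewards.* Generate the draws from independent uniform variables $\xi_{k,v}$ on $[0,1]$, setting $Y_v=\mathbf 1\{\xi_{k,v}\le x_v\}$ at stage $k$. For a fixed set $\Gamma\subseteq\{1,\dots,T\}$ with $|\Gamma|\le m$, let $x^\Gamma$ be the state obtained from these variables by rewarding exactly the stages in $\Gamma$. Its coordinates are independent copies of the automaton of Lemma 4 after $|\Gamma|$ draws.

The product $\prod_vx_v^\Gamma$ has mean $2^{-n}$. It is therefore at least $1/2$ with probability at most $2^{1-n}\le2e^{-2\delta^2n}$. If $|\Gamma|=m$, then Lemma 4 and Hoeffding's inequality show that at least $(1/2-4\delta)n$ coordinates are at most $\delta^2a$, except with probability $e^{-2\delta^2n}$.

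The bound $\sum_{i\le m}\binom Ni\le(eN/m)^m$, with $N=\lfloor me^{\delta^2n/m}\rfloor\ge m$, shows that there are at most $e^{m+\delta^2n}\le e^{3\delta^2n/2}$ sets $\Gamma$. Up to stage $T$, any actual state reached with at most $m$ rewards is one of the $x^\Gamma$, whatever the rule. Outside an event of probability $3e^{-\delta^2n/2}$, the following therefore hold up to stage $T$:

* $q<1/2$ as long as at most $m$ rewards have been given;
* just after reward $m$, if it occurs, at least $(1/2-4\delta)n$ vertices have $x_v\le\delta^2a$.

*Later rewards.* Just after reward $m$, call a vertex *dormant* if $x_v\le\delta^2a$. It remains dormant until the first rewarded draw with $Y_v=1$. After $i$ further rewards, every dormant vertex has $x_v\le\delta^2ae^{-\lambda i}$.

Consider a stage preceded by exactly $m+i$ rewards, and condition on its past. Let $Z$ count the dormant vertices with $Y_v=1$, and put $I=(B+\ln n)/\lambda$.

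If $i>I$, then $\mathrm{Prob}[Z>0]\le ne^{-\lambda i}\le e^{-B}$. In this case set $z_i=0$.

If $0\le i\le I$, set

$$\theta_i=1+(1-\delta)\lambda i,\qquad z_i=\frac B{\theta_i}+n\delta^2a\,e^{1-\delta\lambda i}.$$

Independence gives $\mathbb Ee^{\theta_iZ}\le\exp(n\delta^2a\,e^{1-\delta\lambda i})$. Since $\theta_i\ge1$, Markov's inequality gives $\mathrm{Prob}[Z>z_i]\le e^{-B}$.

Outside an event of probability $Te^{-B}$, we thus have $Z\le z_i$ at all these stages up to $T$. At most one stage is rewarded for each $i$. The number of vertices that cease to be dormant is therefore at most

$$\sum_iz_i\le B\Big(1+\frac{\ln(1+B+\ln n)}{(1-\delta)\lambda}\Big)+e\,n\delta^2a\Big(1+\frac1{\delta\lambda}\Big).$$

Here $1+B+\ln n\le n$, and (9) bounds the last term by $3\delta n$. Consequently,

$$\sum_iz_i\le4\delta n+\frac{1/2-9\delta}{1-\delta}\,n<\Big(\frac12-4\delta\Big)n .$$

Some vertex remains dormant through stage $T$, and it forces $q\le\delta^2a<1/2$. □

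**Proof of Theorem 2.** (a) Apply Lemma 5 with $\delta=1/20$, and let $T=c(\sqrt n/a)e^{c\Lambda}$.

Suppose first that $\kappa a^2n\ge2$. With $t=a^2n$, a small enough $c$ gives

$$T\le c\,a^{-2}\sqrt t\,e^{ct}\le a^{-2}e^{\kappa t},$$

so the lemma applies. Since $\lambda\ge a\ge n^{-1/2}$,

$$B=\frac n{20}\min\Big\{1,\frac\lambda{\ln n}\Big\}\ge\max\Big\{\frac\Lambda{20},\frac{\sqrt n}{20\ln n}\Big\}.$$

For $c\le1/40$ we get $Te^{-B}\le ne^{-B/2}$. The bound of Lemma 5 thus tends to zero as $n\to\infty$, uniformly in $a$.

If $\kappa a^2n<2$, we use the drift argument of [5,15]. One stage increases $\sum_vx_v$ by at most $a|\sum_v(Y_v-x_v)|$, whose mean is at most $a\sqrt n/2$. On the other hand, $q\ge1/2$ implies $\sum_v(1-x_v)\le\ln2$. This requires a total increase of at least $n/2-\ln2\ge n/4$. By Markov's inequality,

$$\mathrm{Prob}[\tau\le T]\le\frac{2Ta}{\sqrt n}\le2c\,e^{2c/\kappa},$$

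which is at most $1/4$ for small $c$.

(b) Fix $\delta=\min\{\eta/10,1/20\}$ and let $T=\exp[(1/2-10\delta)\lambda n/\ln n]$. The hypotheses and (9) give $\lambda/\ln n=o(a^2)$ and $a^2n\to\infty$. For large $n$, Lemma 5 therefore applies with $B=(1/2-9\delta)\lambda n/\ln n$. Its bound is $3e^{-\delta^2n/2}+e^{-\delta\lambda n/\ln n}$, which tends to zero. □

## 5. Consequences for the learning rate

Let $T^*(n,a)$ be the least $T$ for which some rule that knows the target achieves $\mathrm{Prob}[\tau\le T]\ge3/4$. Lemmas 2 and 3 and Theorem 2 give the values in Table 1.

**Table 1.** The optimal number of stages for large $n$, up to constant factors.

| Learning rate | $T^*(n,a)$ |
|---|---|
| $a\le n^{-1/2}$ | $\sqrt n/a$ |
| $n^{-1/2}\le a=O(1/\ln n)$ | $(\sqrt n/a)\,e^{\Theta(a^2n)}$ |
| $1/\ln n\ll\lambda\ll\ln n$, including fixed $a$ | $(1-a)^{-(1/2+o(1))n/\ln n}$ |
| $\lambda=\Omega(\ln n)$ | $e^{\Theta(n)}$ |

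The minimum over $a$ has order $n$, and this order is attained exactly when $a=\Theta(n^{-1/2})$. The number of stages is polynomial in $n$ if and only if $a\ge n^{-O(1)}$ and $a=O(\sqrt{(\ln n)/n})$.

We do not claim that the sampling term in Theorem 1(b) is optimal. It can be replaced by the best possible one, as follows. Fix $G$ and a nonempty class $\mathcal C$ of weight distributions satisfying Section 2.1. Let $N(\mathcal C)$ be the least number of samples per vertex from which some randomized estimator returns $\omega^*$ with probability at least $3/4$ throughout $\mathcal C$. Let $T(\mathcal C,a)$ be the least $T$ for which a single reinforcement rule achieves $\mathrm{Prob}[q^*(T)>1/2]\ge3/4$ throughout $\mathcal C$.

**Corollary 1.** *If $n\ge n_0$ and $N(\mathcal C)<\infty$, then for every $a\in(0,1)$,*

$$c\Big(N(\mathcal C)+\frac{\sqrt n}ae^{c\Lambda}\Big)\le T(\mathcal C,a)\le C\Big(N(\mathcal C)+\frac{\sqrt n}ae^{8\Lambda}\Big).$$

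**Proof.** With $T$ samples per vertex, an estimator can simulate $T$ stages and return the set whose probability exceeds $1/2$, if there is one. Hence $T(\mathcal C,a)\ge N(\mathcal C)$. Averaging this with the bound of Theorem 2(a) gives the left inequality.

For the right inequality, take the most frequent answer among $17$ independent runs of an optimal estimator. It is wrong with probability at most $e^{-17/8}<1/8$. The samples are collected in $O(N(\mathcal C)+\ln n)$ unrewarded stages, except with probability $1/16$. Apply the guiding rule to this answer with $\varepsilon=1/8$, and give no rewards afterwards. As in Theorem 1(b), the rule finishes in $O((\sqrt n/a)e^{8\Lambda})$ stages, except with probability $1/16$. □

## 6. Conclusion

With a reinforcement signal based on sample means and an exact solver, the vertex automata of [1] converge to a unique MCDS with probability one, for every learning rate and all weights with finite means. For large $n$ and constant confidence, the optimal number of stages is the sum of a sampling cost and a cost that depends only on $n$ and $a$. We determined the second cost up to a constant factor for $a\le n^{-1/2}$, up to a constant in the exponent for all $a$, and with the exact leading constant in the exponent for fixed $a$. The constant multiplying $a^2n$ in the range $n^{-1/2}\ll a\ll1/\ln n$ remains open.

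## Appendix A. The dynamic threshold

In Algorithm 1 of [1], a CDS is rewarded when its average sampled weight is below a threshold. By Eqs. (4) and (6) of [1], the threshold is the mean of these averages over the distinct CDSs constructed so far. We let the algorithm run without its stopping condition, as the limit in its Theorem 1 requires.

**Proposition A.1.** *Let $G$ be a single edge $v_1v_2$ with constant weights $2$ and $3$. For every learning rate, this algorithm converges to the unique MCDS $\{v_1\}$ with probability at most $5/6$.*

**Proof.** The CDSs are $\{v_1\}$, $\{v_2\}$ and $V$, with weights $2$, $3$ and $5$. An empty draw is repeated, so the first CDS is $V$ with probability $1/3$. Condition on this event.

Every later threshold is one of $5$, $4$, $7/2$ and $10/3$. Both singletons are therefore always rewarded. The set $V$ is never rewarded once a singleton has appeared. Before that, its treatment does not depend on the vertex labels, whether ties are rewarded or not.

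The conditional law of the action probabilities is thus unchanged when $v_1$ and $v_2$ are exchanged. So the conditional probability of converging to $\{v_1\}$ is at most $1/2$, and the unconditional probability is at most $2/3+1/6=5/6$. □

The argument following Eq. (19) in [1] needs the MCDS to have a strictly larger limiting reward probability than every other CDS. In this example, once $V$ has been constructed, both singletons have reward probability one.
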